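# The Birkhoff–von Neumann Theorem in a Stream: Non-Bipartite Graphs Are Provably Harder

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional perfect matching on $n$ vertices, promised to lie in Edmonds' polytope, arrives one edge at a time. The task is to output a perfect matching in its support. In bipartite graphs, one pass and $O(n\log n)$ bits suffice. We prove that in non-bipartite graphs the randomized one-pass space complexity is $n^{3/2\pm o(1)}$. We also give nearly matching bounds when some edges of the matching may be lost.

A few more passes do not close the gap: space $n\log^{O(1)}n$ requires $\Omega(\log^{1/4}n)$ passes. Sampling a perfect matching with exactly the given marginals in one pass requires $\Omega(n^2/\log n)$ bits. All the lower bounds are unconditional.

## 1 Introduction

The Birkhoff–von Neumann (BvN) Theorem writes a fractional perfect matching $x$ in a bipartite graph as a lottery over perfect matchings. Edmonds [Edm65] identified the odd set constraints under which this remains possible in a non-bipartite graph, and Vazirani [Vaz20] gave a combinatorial algorithm that finds the lottery.

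Vazirani's paper closes with a question prompted by an observation in [AV20]. Matching problems tend to be solved for bipartite graphs first, and for general graphs only later and with more effort. Is there a reason? One kind of answer is a lower bound showing that the non-bipartite case needs more resources. We prove such bounds for the BvN Theorem itself, with memory as the resource.

The setting is the following. The coordinates of $x$ arrive in a stream, and we must *round* $x$, that is, output a perfect matching in its support. This problem arises inside low-space matching algorithms, which generate a dense fractional solution that they cannot afford to store [AJJST22]. Our main result is that its one-pass complexity in general graphs is $n^{3/2\pm o(1)}$. Both the algorithm and the lower bound are new.

The table lists all our bounds. They are in bits and concern randomized algorithms, and $\tilde O$ hides powers of $\log n$. **In bipartite graphs, every task in the table takes one pass and $O(n\log n)$ bits** (Section 2.1).

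| Required output | Passes | Lower bound | Upper bound |
|---|---|---|---|
| A perfect matching | 1 | $n^{3/2-o(1)}$ | $\tilde O(n^{3/2})$ |
| A matching with more than $n/2-d$ edges ($d\ge1$, $n/d$ large) | 1 | $n\,(n/d)^{1/2-o(1)}$ | $\tilde O(n\sqrt{n/d})$ |
| A perfect matching of weight at least that of $x$ | 1 | $\Omega(n^2)$ | $\tilde O(n^2)$ |
| A random perfect matching with marginals $x$ | 1 | $\Omega(n^2/\log n)$ | $\tilde O(n^2)$ |
| A perfect matching | $p$ | $n^{1+1/(4p+2)}\,2^{-O(p\sqrt{\log n})}$ | $\tilde O(n^{3/2})$ |

These are Theorems 5, 8, 9 and 11; the quadratic upper bounds simply store $x$. The fourth row is the task that the BvN Theorem performs in the Hylland–Zeckhauser scheme [HZ79]. Note that the separations concern rounding, where the values $x_e$ are supplied and promised to be feasible. We claim no separation for maximum matching without this promise.

Earlier work on rounding in general graphs gives up an $\epsilon$ fraction of the matching and pays a polynomial in $1/\epsilon$; see [BKSW24, CST25, Dud24] for the dynamic setting. The closest result to our algorithm is due to Haqi and Oveis Gharan [HO26]. They show that sampling each edge at rate $O(n\log n)\,x_e$ preserves a perfect matching. Their union bound over Tutte obstructions gives space $\tilde O(n^2/d)$ for loss $d$; a related union bound appears in [Ass24]. For $d=1$, this is no better than storing the graph. With $d=\epsilon n$, we improve the dependence from $1/\epsilon$ to $1/\sqrt\epsilon$ and show that the exponent $1/2$ is optimal.

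Several ingredients come from elsewhere. Our first rounding step is the sampling argument of [HO26]. Sampling inside expanders is standard in sparsification [ST11]. Induced matchings were introduced into streaming lower bounds by Goel, Kapralov and Khanna [GKK12], who had earlier used parallel chains to defeat uniform sampling [GKK09]. The wirings of Section 5.4 are a version of the permutation-hiding graphs of [CKPSSY21, AS23].

The two main new ingredients are Lemmas 4 and 6. The first shows that only large odd sets cause trouble when an expander is thinned. The second gives a non-bipartite gadget that hides an arbitrary acyclic network inside a fractional perfect matching.

## 2 Preliminaries

The vertex set $V$ has size $n$, which is assumed large, and is even whenever perfect matchings are discussed. The stream lists the pairs $(e,x_e)$ with $x_e>0$, once each, in an arbitrary order fixed in advance. The values have a common denominator $n^{O(1)}$.

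An algorithm uses space $s$ if it never holds more than $s$ bits. Its output is computed from its final memory. In the lower bounds, the algorithm gets unlimited time and a free random string. Since $x$ may itself be any perfect matching, every algorithm that outputs a perfect matching with probability $2/3$ has $s\ge n$.

We write $\delta(S)$ for the set of edges leaving $S$, $E(S)$ for the set of edges inside $S$, and $|x|$ for $\sum_e x_e$. The symbol $\log$ denotes the logarithm to base 2.

### 2.1 The Bipartite Case

The following cycle cancelling procedure is known [GKPS06, AJJST22]. Maintain a weighted forest. When a new edge closes a cycle, the cycle is even. Raise and lower its edges alternately until one of them reaches zero, and delete that edge.

Weighted degrees are preserved. If $x$ is a fractional perfect matching, the final forest has all weighted degrees equal to 1, so it is a perfect matching. Choosing the more profitable direction at every step ensures that its weight is at least that of $x$. Choosing the direction at random, with zero expected change, gives marginals exactly $x$.

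### 2.2 The Non-Bipartite Case

A *fractional matching* is a convex combination of matchings. Equivalently [Edm65], it is a vector $x\ge0$ with $x(\delta(v))\le1$ for all $v$ and $x(E(S))\le\lfloor|S|/2\rfloor$ for all $S$. It is *perfect* if $|x|=n/2$.

A *pattern* $\mathcal P$ consists of a set $A\subseteq V$ and a partition of $V\setminus A$ into *parts*. Its *value* is
$$\operatorname{val}(\mathcal P)=|A|+\sum_{B\text{ a part}}\lfloor|B|/2\rfloor .$$
An edge is *crossing* if it joins two different parts, and *inner* if both its ends are in $A$. The Tutte–Berge formula [LP86] says that every graph has a pattern with no crossing edge whose value is the size of a maximum matching.

We will mark each part as *heavy* or *light*. For an edge weighting $y$, let $u(y)$ be the weight of the crossing edges, let $a(y)$ be the weight of the inner edges, and let
$$b(y)=\sum_{B\text{ heavy}}y(\delta(B)).$$
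An unweighted graph is treated as a 0/1 weighting.

**Lemma 1.** *For every fractional matching $x$ and every marked pattern with $m$ heavy parts,*
$$u(x)\ \ge\ |x|-\operatorname{val}(\mathcal P)+a(x)+\tfrac12\,(b(x)-m).$$

*Proof.* The edges meeting $A$ weigh at most $|A|-a(x)$. A light part $B$ contains weight at most $\lfloor|B|/2\rfloor$. By the degree constraints, a heavy part contains weight at most
$$\tfrac12\big(|B|-x(\delta(B))\big)\le\lfloor|B|/2\rfloor-\tfrac12\big(x(\delta(B))-1\big).$$
All other edges are crossing. Add these bounds. ∎

### 2.3 Tools

**Concentration.** Let $Z$ be a sum of independent non-negative variables, each ranging over an interval of length at most 1, and let $\mu=\mathbb EZ$. For $0<\gamma\le1$ and $\alpha>0$, Bernstein's inequality gives
$$\Pr[\,|Z-\mu|>\gamma\mu+\alpha\,]\le2e^{-\gamma\alpha/3}.\tag{1}$$

**Expander decomposition** [SW19]. Given a graph with $m$ edges and $\phi\in(0,1)$, a randomized algorithm running in time $O(m\log^4m/\phi)$ finds, with high probability, a vertex partition with two properties. Only $O(\phi m\log^3m)$ edges join different classes. For each class $W$ and each $S\subseteq W$, at least $\phi\min\{\operatorname{vol}(S),\operatorname{vol}(W\setminus S)\}$ edges join $S$ to $W\setminus S$. Here $\operatorname{vol}$ is the sum of degrees in the whole graph.

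**Induced matchings.** A *$(t,k)$-graph* is a bipartite graph whose edges are partitioned into induced matchings $M_1,\dots,M_t$ of size $k$. We call the vertices on its two sides *rows* and *columns*.

Behrend [Beh46] constructed a set $F\subseteq[t]$ of size $t\,2^{-O(\sqrt{\log t})}$ with no three-term arithmetic progression. On $3t$ rows and $3t$ columns, put $M_j=\{(j+i,\,j+2i):i\in F\}$. If an edge $(j'+i',j'+2i')$ joins row $j+i_1$ to column $j+2i_2$, with $i_1,i_2\in F$, then $i_1+i'=2i_2$. This forces $j'=j$. So we obtain a $(t,k)$-graph for every $k\le|F|$. For $k\ge t$, disjoint copies give a $(t,k)$-graph on $O(k)\cdot2^{O(\sqrt{\log t})}$ vertices.

**Lifting** [CFKMP21, Theorem 5.1, for the inner product gadget]. This is used only in Section 5.4. Let $\beta\ge C\log T$ for a suitable constant $C$. Given $z\in\{0,1\}^T$, give Alice $X_1,\dots,X_T\in\{0,1\}^\beta$ and give Bob $Y_1,\dots,Y_T\in\{0,1\}^\beta$, uniformly subject to $\langle X_i,Y_i\rangle\equiv z_i \pmod 2$.

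Consider a public-coin protocol with $r$ messages and at most $L\le2\beta T$ bits in total. There is a randomized algorithm that queries $O(L/\beta+1)$ bits of $z$, in $r$ rounds of parallel queries, and for every $z$ samples the transcript up to total variation distance $2^{-\Omega(\beta)}$.

## 3 High Level Idea of the Algorithm and the Lower Bounds

Consider a pattern of value less than $n/2$. By Lemma 1, its crossing edges have weight at least 1, and the algorithm must keep one of them. Inner edges and parts with large cuts force even more crossing weight. Sampling errors proportional to these quantities are therefore harmless.

Whenever memory fills up, the algorithm finds a bipartite subgraph with edge expansion $h$ and discards about half of it at random. We show that the only errors that are not harmless come from parts with at least $h$ vertices. There are at most $n/h$ such parts, and each contributes an error of about $1/h$. The total is below 1 when $h$ is about $\sqrt n$.

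The lower bound realizes this calculation. Take an acyclic network and represent its paths by alternating paths in the usual way. Most arcs may lie on no source-to-sink path, yet each needs positive weight in $x$. We therefore put every such arc on a short alternating cycle through one special matched edge.

Normally these cycles would create shortcuts. However, we make the same special edge the only entrance to the network. A path that has entered has already used it, so the shortcuts are closed. We call this gadget a *lock*.

A lock with $N$ vertices can hide nearly $N^2$ bits while carrying weight about $1/N$. About $N$ locks in parallel carry weight 1. This gives nearly $N^3$ hidden bits on about $N^2$ vertices.

## 4 The Algorithm

Let $x$ be any fractional matching and let $1\le d\le n$. Set
$$Q=\lceil2000\,(n/d)\ln n\rceil,\quad J=\lfloor\log(nQ)\rfloor+1,\quad\eta=\frac1{100J},\quad\lambda=\frac{120\ln n}{\eta}.$$
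Let $h$ be the least integer satisfying
$$\lambda\le\eta h,\qquad5Q\le\eta h^2,\qquad5\lambda n\le\eta h^2d.\tag{2}$$
Then $h=O(\sqrt{n/d}\,\log^3n)$.

An *expander* will mean a simple bipartite graph $X$ on a set $W\subseteq V$, with $|W|\ge2$, such that
$$|\delta_X(S)|\ge h\min\{|S|,|W\setminus S|\}\quad\text{for all }S\subseteq W.$$
Its degrees are at least $h$, so $|W|\ge2h$. For $S\subseteq V$, we write $\delta_X(S)$ for $\delta_X(S\cap W)$.

Choose $\phi=\Theta(1/\log^3n)$ so that expander decomposition cuts at most half the edges, and let $K=\lceil4nh/\phi\rceil$. In any simple graph with at least $K$ edges, we can find an expander as follows. Greedily take a bipartite subgraph with at least half the edges. Repeatedly delete vertices of degree below $h/\phi$; some edges remain. Decompose what remains, and take the subgraph induced on a class that contains an edge.

The algorithm keeps simple graphs $H_0,\dots,H_{J-1}$, initially empty. An edge of $H_j$ stands for weight $2^j/Q$. To *insert $e$ at level $j$*, add it to $H_j$ if it is absent. If it is present, delete it from $H_j$ and insert it at level $j+1$. An insertion at level $J$ or above aborts the run.

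> **The Main Algorithm.**
>
> 1. For each arriving pair $(e,x_e)$:
>    - (a) Round $Qx_e$ up or down at random to an integer $z_e$ with mean $Qx_e$.
>    - (b) For each term $2^j$ in the binary expansion of $z_e$, insert $e$ at level $j$.
>    - (c) While some level has at least $K$ edges, *thin* the highest such level $j$. That is, find an expander $X\subseteq H_j$ and remove its edges. Split them into two sets by independent fair coins, and insert the smaller set $Y$ at level $j+1$.
> 2. Output a maximum matching of $H=\bigcup_jH_j$.

### 4.1 The Initial Rounding

Let $y^0=z/Q$. From now on, a part $B$ of a pattern is marked heavy exactly when $y^0(\delta(B))\ge4$.

**Lemma 2.** *With probability at least $1-n^{-2}$, we have $|y^0|\le n$, and every pattern of value at most $|x|-d$ satisfies*
$$u(y^0)\ge\tfrac14\big(d+a(y^0)+b(y^0)\big).$$

*Proof.* There are at most $(2n+1)^n$ patterns with arbitrary markings. Fix one, and let $f$ be any of $u,a,b$. Apply (1) to $Qf(y^0)/2$ with $\gamma=1/10$ and $\alpha=Qd/20$. This gives
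$$|f(y^0)-f(x)|\le0.1\,(f(x)+d),$$
except with probability $2e^{-Qd/600}\le2n^{-3n}$. By a union bound, we may assume that all these inequalities hold. The pattern consisting of singletons gives $|y^0|\le n$.

Now take a pattern of value at most $|x|-d$, marked according to $y^0$. Write $a=a(y^0)$ and $b=b(y^0)$. There are at most $b/4$ heavy parts. Also $a(x)\ge0.9a-0.1d$ and $b(x)\ge0.9b-0.1d$. Lemma 1 gives
$$u(x)\ge0.85d+0.9a+0.325b.$$
The claim follows from $u(y^0)\ge0.9u(x)-0.1d$. ∎

### 4.2 Thinning One Expander

Let $X$ be an expander on $W$, with sides $W_1$ and $W_2$. For a set $F$ of its edges, put
$$\operatorname{err}(F)=\big|\,2|F\cap Y|-|F|\,\big|.$$
This is the same for both halves of the split, so choosing the smaller half does not affect it.

Call a pattern on $W$ *$k$-simple* if, apart from $k$ exceptional vertices, one of the following holds:

- all vertices lie in one common part; or
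- the vertices of one side lie in $A$, and those of the other side are singleton parts.

The split is *good* if, for every $k$ and every $k$-simple pattern, the set of crossing edges and the set of inner edges of $X$ both satisfy
$$\operatorname{err}(F)\le\eta|F|+\lambda k.\tag{3}$$

**Lemma 3.** *The split is good with probability at least $1-n^{-10}$. If it is good, then $\operatorname{err}(\delta_X(S))\le2\eta|\delta_X(S)|$ for every $S$.*

*Proof.* For $k=0$, both edge sets are empty. For $k\ge1$, there are at most $3n^k(k+2)^k\le3n^{3k}$ patterns that are $k$-simple. By (1), each set violates (3) with probability at most $2e^{-\eta\lambda k/6}=2n^{-20k}$. Summing over $k$ proves the first statement.

A cut is the set of crossing edges of a pattern with two parts. This pattern is $k$-simple, where $k$ is the size of the smaller part. By expansion and (2), $\lambda k\le\eta|\delta_X(S)|$. ∎

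An arbitrary pattern need not be simple. The next lemma uses expansion to compare it with one that is.

**Lemma 4.** *Suppose the split is good. Consider a marked pattern on $V$ in which every light part has $|\delta_X(B)|\le5Q$. If $F$ is the set of crossing edges of $X$, or the set of its inner edges, then*
$$\operatorname{err}(F)\le8\eta\big(u(X)+a(X)+b(X)\big)+\frac\lambda h\sum_{B\text{ light},\ |B|\ge h}|\delta_X(B)|.$$

*Proof.* Write $m=u(X)+a(X)+b(X)$, and restrict the pattern to $W$.

*Case 1: some part $B$ contains more than half of $W$.* Then $|B|\ge h$, and the pattern is $k$-simple with
$$k=|W\setminus B|\le|\delta_X(B)|/h.$$
Apply (3). If $B$ is light, $\lambda k$ is covered by the sum in the statement. If $B$ is heavy, then $\lambda k\le\eta\,b(X)$.

*Case 2: every part contains at most half of $W$.* By expansion, $|B\cap W|\le|\delta_X(B)|/h$ for every part. So each light part has at most $5Q/h\le\eta h$ vertices in $W$. Moreover, the set $Z$ of vertices of $W$ in heavy parts has size at most $m/h$.

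Let $U$ be the union of the light parts. Partition $W\setminus Z$ into
$$S_1=(W_1\cap A)\cup(W_2\cap U),\qquad S_2=(W_2\cap A)\cup(W_1\cap U),$$
and let $S$ be the smaller of these two sets.

Let $I$ be the set of edges of $X$ that lie inside light parts. Each of them joins $S_1$ to $S_2$. Since $X$ is simple, each vertex meets at most $\eta h$ of them. Therefore $|I|\le\eta h|S|$.

An edge between $S_1$ and $S_2$ is inner, is crossing, or belongs to $I$. An edge between $S$ and $Z$ is counted by $b(X)$. Hence
$$h|S|\le|\delta_X(S)|\le m+|I|\le m+\eta h|S|.$$
It follows that $|S|\le2m/h$ and $|I|\le2\eta m$.

Now break every light part into singletons. The inner edges do not change, and the crossing edges gain exactly $I$. The new pattern is $k$-simple with exceptional set $S\cup Z$, so $\lambda k\le3\eta m$. For the inner edges, (3) gives error at most $4\eta m$. For the original set $F$ of crossing edges, it gives
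$$\operatorname{err}(F)\le\operatorname{err}(F\cup I)+|I|\le\eta(m+|I|)+3\eta m+|I|\le8\eta m.\qquad∎$$

### 4.3 Bounding the Loss and the Space

**Theorem 5.** *Let $1\le d\le n$. Given any fractional matching $x$, the Main Algorithm makes one pass, runs in polynomial time and uses $\tilde O(n\sqrt{n/d})$ bits. With probability at least $1-1/n$, it outputs a matching in the support of $x$ with more than $|x|-d$ edges. In particular, a fractional perfect matching can be rounded to a perfect matching in $\tilde O(n^{3/2})$ bits.*

*Proof.* No level ever has more than $2K$ edges. Finding an expander or a maximum matching takes $\tilde O(K)$ working space. This gives the space bound.

Assume the conclusion of Lemma 2. Thinning never increases the total stored weight, so that weight stays at most $n$, and the run does not abort. Step 1(b) inserts at most $nQ$ edges in all, and each thinning discards at least one. So there are at most $nQ\le n^3$ thinnings. With the stated probability, all of them find an expander and a good split.

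For $0\le j\le J$, define
$$y^j=y^0+\sum_{i<j}\ \sum_{(X,Y)\text{ at level }i}\frac{2^i}{Q}\,(2\cdot\mathbf 1_Y-\mathbf 1_X),$$
where the inner sum is over all thinnings of level $i$ during the run. Then $y^J$ is the final stored weighting, and its support is $H$. In general, $y^j$ is the weight finally stored below level $j$, plus all weight that ever entered the levels $j,j+1,\dots$ from the input or from below. Consequently,
$$y^j\ \ge\ \frac{2^j}{Q}\sum_{(X,Y)\text{ at level }j}\mathbf 1_X.\tag{4}$$

Suppose that a maximum matching of $H$ has at most $|x|-d$ edges. By the Tutte–Berge formula, there is a pattern of value at most $|x|-d$ with $u(y^J)=0$. Mark it according to $y^0$.

By Lemma 3 and (4), every cut satisfies $y^{j+1}(\delta(S))\le(1+2\eta)\,y^j(\delta(S))$. So every light part has $y^j(\delta(B))\le4(1+2\eta)^J\le5$ for all $j$. By (4), the hypothesis of Lemma 4 holds at every thinning.

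Put $\Phi_j=d+u(y^j)+a(y^j)+b(y^j)$. Sum Lemma 4 over the thinnings of level $j$, with weight $2^j/Q$, and use (4). At most $n/h$ parts have $h$ or more vertices. So by (2), the last term of Lemma 4 contributes at most
$$\frac\lambda h\cdot\frac nh\cdot5\le\eta d.$$
Hence $u$ and $a$ each change by at most $8\eta\Phi_j$ between $y^j$ and $y^{j+1}$. Also $b$ grows by at most $2\eta\Phi_j$. It follows that $\Phi_j\le(1+18\eta)^J\Phi_0\le1.2\,\Phi_0$.

Lemma 2 gives $u(y^0)\ge\Phi_0/5$. Therefore
$$u(y^J)\ \ge\ 0.2\,\Phi_0-8\eta J\cdot1.2\,\Phi_0\ >\ 0,$$
a contradiction. ∎

## 5 The Lower Bounds

### 5.1 Locks

A *link* is a graph $L$ with non-negative edge weights, two terminals $\mathrm{in}(L)$ and $\mathrm{out}(L)$, and a distinguished perfect matching whose edges are called *base edges*. A *traversal* is a path from $\mathrm{in}(L)$ to $\mathrm{out}(L)$ that alternates between base and non-base edges, and begins and ends with base edges.

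The link *carries $f$* if its weight vector is $(1-f)z'+fz''$, where $z'$ is a fractional perfect matching of $L$, and $z''$ is one of $L$ minus its terminals. A *plain* link is a single base edge joining the terminals.

If $M$ is a perfect matching of $L$ minus its terminals, then its symmetric difference with the base matching contains a traversal. All non-base edges of this traversal belong to $M$. A link that carries 1 becomes an instance of our problem when its terminals are deleted, and solving the instance produces a traversal. We pad instances to $n$ vertices with isolated edges of weight 1.

A *network* is an acyclic digraph with arc capacities $c$, a source $\sigma$ and a sink $\tau$, whose nodes are disjoint links. The nodes $\sigma$ and $\tau$ are plain. Some nodes are declared *rigid*, including $\sigma$, $\tau$ and all nodes that are not plain. The network *has value $f\le1$* if there is a feasible $\sigma$–$\tau$ flow $\psi$ of value $f$ such that:

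- $\psi$ saturates every arc incident to a rigid node; and
- every non-plain node $v$ carries the amount $\psi(v)$ that passes through it.

Replace each arc $e=(v,v')$ by an edge $\mathrm{out}(v)\,\mathrm{in}(v')$ of weight $c(e)$. We turn the resulting graph into a link in one of two ways.

- **Open link.** This requires all nodes to be rigid. The terminals are $\mathrm{in}(\sigma)$ and $\mathrm{out}(\tau)$.
- **Lock.** This requires $\sum_ec(e)\le1$. Add a new base edge $gg'$, and join $g'$ to $\mathrm{in}(\sigma)$ with weight $f$. For each non-rigid node $v$, join $g'$ to $\mathrm{out}(v)$ with weight equal to the total capacity entering $v$. Also join $g$ to $\mathrm{in}(v)$ with weight equal to the total capacity leaving $v$. The terminals are $g$ and $\mathrm{out}(\tau)$.

The base edges of plain nodes, and $gg'$, receive the weights that give their non-terminal ends weighted degree 1. The proof below shows that these weights are consistent and non-negative. The added weights depend only on the total capacities entering and leaving the nodes. In particular, they do not depend on where $\psi$ runs.

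**Lemma 6.** *The open link or lock of a network of value $f$ carries $f$. Each of its traversals follows a directed $\sigma$–$\tau$ path and contains a traversal of every node on that path.*

*Proof.* We treat the lock. For the open link, omit $g$, $g'$ and options 2 and 3 below.

Decompose $\psi$ into paths, and start a random matching with one of the following options.

1. For each path, with probability equal to its flow, take $g'\,\mathrm{in}(\sigma)$ and the edges of its arcs.
2. For each arc $e=(v,v')$, with probability $c(e)-\psi(e)$, take $g\,\mathrm{in}(v)$, $\mathrm{out}(v)\,\mathrm{in}(v')$ and $\mathrm{out}(v')\,g'$. This probability is zero unless both nodes are non-rigid.
3. For each non-rigid node $v$, with probability $\psi(v)$, take $g\,\mathrm{in}(v)$ and $\mathrm{out}(v)\,g'$.
4. With the remaining probability, take $gg'$.

We have $\sum_e\psi(e)=\sum_{v\ne\sigma}\psi(v)\ge f+\sum_{v\text{ non-rigid}}\psi(v)$. So the first three options have total probability at most $\sum_ec(e)\le1$.

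Add the base edge of every untouched plain node. A non-plain node $v$ has both terminals covered with probability $\psi(v)$, and otherwise has neither covered. Complete the matching inside $v$ by sampling from its $z''$ or its $z'$, respectively.

Under option 1, the matching misses exactly the two terminals. Otherwise it is perfect. Each arc edge has probability $c(e)$. The edge $g'\,\mathrm{out}(v)$ has probability
$$\sum_{e\text{ into }v}\big(c(e)-\psi(e)\big)+\psi(v)=\sum_{e\text{ into }v}c(e),$$
and the edge $g\,\mathrm{in}(v)$ is handled in the same way. The remaining base edges have the required probabilities because every non-terminal vertex is always covered. So the lock carries $f$.

A traversal starts with $gg'$ and cannot return to either vertex. When it enters a node at one terminal, it continues along a base edge and can leave only through the other terminal. Arc edges join out-terminals to in-terminals, so the traversal crosses all its nodes in the same direction. It ends by crossing $\tau$ forwards, so it crosses all of them forwards. The only in-terminal of a node adjacent to $g'$ is $\mathrm{in}(\sigma)$, so the first node is $\sigma$. ∎

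### 5.2 One Pass

Fix a $(t,k)$-graph and an integer $\ell$ dividing $k$. We define a *basic lock*, whose edges are divided between Alice and Bob. Besides $\sigma$ and $\tau$, its network has two non-rigid nodes $(v,0)$ and $(v,1)$ for each row or column $v$.

Alice holds a bit $\xi$ for each edge $vv'$ of the $(t,k)$-graph, where $v$ is the row. Her arcs are $(v,i)\to(v',i\oplus\xi)$ for $i=0,1$.

Bob holds an index $j\in[t]$ and a partition of $M_j$ into ordered *chains* of $\ell$ edges. For each chain $v_1v_1',\dots,v_\ell v_\ell'$ and $i=0,1$, his arcs are
$$\sigma\to(v_1,i),\qquad(v_m',i)\to(v_{m+1},i)\ \text{ for }m<\ell,\qquad(v_\ell',i)\to\tau.$$

There are at most $6tk$ arcs. Give each of them capacity $1/(6tk)$. Whatever Alice's bits are, each chain supports two disjoint $\sigma$–$\tau$ paths. So the network has value $1/(3t\ell)$, and its lock carries this amount. The degrees of the nodes do not depend on Alice's bits. Hence Bob knows every edge and weight of the lock except for the edges of her arcs.

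A column outside $M_j$ has no outgoing arc, and $M_j$ is induced. So every $\sigma$–$\tau$ path follows one chain. By Lemma 6, *a traversal of a basic lock determines Alice's $\ell$ bits on some chain.*

To describe what Bob learns from Alice, we use the density-restoring partition of [GLMWZ16].

**Lemma 7.** *Every subset of $\{0,1\}^T$ can be partitioned into classes, each with a set $I$ of known coordinates, so that:*

1. *within a class, any prescription of $m$ coordinates outside $I$ holds for at most a $2^{-m/2}$ fraction of the strings;*
2. *for every $\kappa$, the classes with $|I|\ge\kappa$ contain at most $2^{T-\kappa/2}$ strings in total.*

*Proof.* Choose a maximal set $I$ such that some assignment to $I$ is shared by at least a $2^{-|I|/2}$ fraction of the remaining strings. The empty set has this property, so a maximal one exists. Remove the strings with that assignment as a class, and repeat.

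Maximality gives the first statement. When the first class with $|I|\ge\kappa$ is formed, at most $2^{|I|/2}\,2^{T-|I|}$ strings remain. This gives the second. ∎

**Theorem 8.** *Let $d\ge1$ be an integer, with $n/d$ at least a sufficiently large constant. Suppose a one-pass algorithm, given any fractional perfect matching, outputs with probability at least $2/3$ a matching in its support with more than $n/2-d$ edges. Then it uses at least*
$$n\sqrt{n/d}\cdot2^{-O(\sqrt{\log(n/d)})}$$
*bits. For $d=1$, this is $n^{3/2-o(1)}$.*

*Proof.* Put $\ell=2\lceil\log t\rceil$, and take the largest $t$ with $200\,d\,t^2\ell^2\le n$. Use Behrend's $(t,k)$-graph on $3t$ rows and $3t$ columns, with $k=t\,2^{-O(\sqrt{\log t})}$ a multiple of $\ell$.

A *block* is an open link consisting of $3t\ell$ parallel *groups*, each of which is $\ell$ basic locks in series. Each group carries $1/(3t\ell)$, so the block carries 1. It has at most $100t^2\ell^2$ vertices. The instance consists of $2d$ disjoint blocks with their terminals deleted.

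Alice's bits are uniform and independent. Their number is $T=6d\,t^2\ell^2k=\Omega(nk)$. Bob chooses the index and the chains of each lock uniformly and independently. In each block, he also assigns the locks uniformly to the positions in the groups. Alice's edges come first in the stream.

Suppose $s\le T/4000$, and fix the algorithm's random string. Group Alice's strings by the memory state they produce, and refine this partition by Lemma 7. Except with probability $2^{s-T/2000}=o(1)$, her string lies in a class with $|I|<T/1000$. Here $o(1)$ refers to $t\to\infty$. Fix such a class. Bob's choices are independent of it.

Call a lock *exposed* if more than $k/64$ bits of its matching $M_j$ are known. Call a block *exposed* if more than half its locks are. Since the indices are uniform, Markov's inequality bounds the expected fraction of exposed locks by $0.064$. So the expected fraction of exposed blocks is at most $0.128$.

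Fix the indices, and consider an unexposed block. The probability that some group consists entirely of exposed locks is at most $3t\ell\,2^{-\ell}=o(1)$. A given chain of an unexposed lock has at least $\ell/2$ known bits with probability at most $2^\ell\,64^{-\ell/2}\le t^{-4}$. The block has at most $3t^2\ell^2$ chains. So with probability $1-o(1)$, every group contains a lock in which every chain has at least $\ell/2$ unknown bits.

Fix such choices for Bob. The output is now the same for all strings in the class. Suppose it is a valid perfect matching of this block for at least one of them. By Lemma 6, it then contains edges along a whole chain in every lock of some group. These edges exist only if at least $\ell/2$ unknown bits take prescribed values. By Lemma 7, this has probability at most $2^{-\ell/4}=o(1)$.

Thus the expected fraction of perfectly matched blocks is at most $0.128+o(1)$, for every random string. On the other hand, a successful run matches more than half of the $2d$ blocks perfectly. So this expectation must be at least $1/3$, a contradiction. Hence $s=\Omega(nk)$. Since $t=\Theta(\sqrt{n/d}/\log(n/d))$, the theorem follows. ∎

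### 5.3 Weights and Marginals

Theorem 8 needs many locks in parallel because the hard part of the instance must carry weight 1. If the algorithm can be forced to use a light edge, a single group is enough.

**Theorem 9.** *Consider one-pass algorithms whose input is a fractional perfect matching $x$.*

1. *Suppose each edge arrives with a profit $w_e\in\{0,1\}$. Finding, with probability $2/3$, a perfect matching in the support with profit at least $w\cdot x$ requires $\Omega(n^2)$ bits.*
2. *An algorithm that always outputs a perfect matching in the support, and includes each edge $e$ with probability $x_e$, requires $\Omega(n^2/\log n)$ bits.*

*Proof.* View $K_{N,N}$ as an $(N^2,1)$-graph and take $\ell=1$. A basic lock then has $O(N)$ vertices and carries $f=1/(3N^2)$. Put $m$ such locks in series in an open link, and join its terminals by an edge $e^*$ of weight $f$. The result is a fractional perfect matching on $\Theta(mN)$ vertices. A perfect matching containing $e^*$ determines, in each lock, the bit selected by Bob's index.

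For the first statement, take $m=1$ and give profit 1 only to $e^*$. The algorithm then solves the index problem on $N^2$ bits, whose randomized one-way communication complexity is $\Omega(N^2)$ [KNR99].

For the second, take $m=\lceil\log(4/f)\rceil$ and $T=mN^2$. Choose all bits and indices uniformly and independently, and fix the random string. Let $I$ be the set of coordinates on which all of Alice's strings with the given memory state agree. Then $|I|\ge T/2$ with probability at most $2^{s-T/2}$.

The output is always valid, so it can contain $e^*$ only if all $m$ selected bits lie in $I$. If $|I|<T/2$, this has probability at most $2^{-m}$, by the inequality of arithmetic and geometric means. Hence $f\le2^{s-T/2}+f/4$. This gives $s=\Omega(mN^2)=\Omega(n^2/\log n)$. ∎

### 5.4 Several Passes

The instances of Theorem 8 become easy in a second pass, when Bob's choices are known. To defeat $p$ passes, we nest locks and let each lock conceal how its children are grouped.

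Put $r=2p$, $R=r+1$ and $\ell=\lceil4\log n\rceil$. Let $\beta=\Theta(\log n)$ be large enough for the lifting theorem with $T\le n^2$. We may assume $p\le\sqrt{\log n}$, since otherwise the bound we are proving follows from $s\ge n$.

**Wirings.** A *wiring* of width $W$ is an acyclic digraph with $W$ inputs and $W$ outputs. It *realizes* a permutation $\pi$ if input $i$ reaches output $\pi(i)$ and no other output. Paths from distinct inputs to their outputs are then node-disjoint.

Fix a density $t$. For every power of two $W\ge2t$ and every $\pi$, we define a random wiring of *depth $q$* that realizes $\pi$. At depth 0, it consists of $W$ direct arcs.

At depth $q\ge1$, we use a Beneš network [Ben64]. It has $O(\log W)$ layers of $k=W/2$ switches, with fixed connections between layers. Each switch swaps two wires if its *control bit* is 1, and some setting of the control bits realizes $\pi$. Fix one such setting for each $\pi$.

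For each layer, take a $(t,k)$-graph with $N=k\,2^{O(\sqrt{\log n})}$ rows and as many columns, where $N$ is a power of two. Label the edges of $M_j$ by the *cells* $(j,i)$, for $i\in\mathbb Z_k$. The layer has $\ell$ *tables*, each holding one bit per cell.

Table $m$ has an independent uniform *address* $(j_m,i_m)\in[t]\times\mathbb Z_k$. Its bit in cell $(j_m,i+i_m)$ is a *share* of control bit $i$. The tables are uniform, subject to each control bit being the sum of its $\ell$ shares modulo 2. Each table bit is split between Alice and Bob as an inner product $\langle X,Y\rangle$, as in Section 2.3.

We implement the layer by a series of *lookups*. A lookup in table $m$ acts on $k$ bundles of four wires. The wires of a bundle are indexed by $(\mu,\nu)\in\{0,1\}^2$. The lookup has three stages.

1. A fresh wiring of depth $q-1$ and width $4N$ sends bundle $i$ to the row of cell $(j_m,i+i_m)$.
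2. Each edge of the $(t,k)$-graph joins its row bundle to its column bundle by a permutation of $\{0,1\}^2$, chosen by one player.
3. A fresh wiring of depth $q-1$ and width $4N$ sends the column of cell $(j_m,i+i_m)$ back to bundle $i$.

The two inner permutations are completed in a fixed way. Their other inputs and outputs are left unconnected. Since $M_{j_m}$ is induced, the lookup applies to bundle $i$ exactly the permutation stored in its cell.

For each table and each coordinate $e\le\beta$, use three lookups. They apply
$$\mu\leftarrow\mu\oplus X_e,\qquad\nu\leftarrow\nu\oplus\mu Y_e,\qquad\mu\leftarrow\mu\oplus X_e,$$
where $X$ and $Y$ are the two players' strings for the cell. Starting from $\mu=0$, the whole series returns to $\mu=0$ and adds control bit $i$ to $\nu$ in bundle $i$. So it implements the layer.

All degrees are independent of the players' strings, and out-degrees are at most $t$. Each step of the recursion multiplies the width by $2^{O(\sqrt{\log n})}$ and the number of wirings by $O(\log^3n)$. We can therefore fix a power of two
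$$\Lambda=2^{O(p\sqrt{\log n})},\qquad\Lambda\ge4\ell^R,$$
such that a wiring of depth $R$ and width $W\le n$ has at most $\Lambda W/(4\ell)$ nodes.

**The instance.** Let $D\ge\Lambda$ be a power of two. For $1\le i\le R$, put
$$t_i=D^i/\Lambda,\qquad W_i=2D^{2R}/t_i.$$

A lock of *generation $i$* will carry $D^{-i}$. Its network has $\ell$ consecutive *ranks*, each consisting of $D$ rigid *children*. The children are locks of generation $i+1$, or plain nodes if $i=R$. Arcs of capacity $D^{-i-1}$ join $\sigma$ to the first rank, and the last rank to $\tau$.

Between each two consecutive ranks, choose a uniform permutation $\pi$ of $[D]$ and place a wiring of depth $R$, density $t_i$ and width $W_i$. Each child on the left has arcs to its own $W_i/D$ inputs. Each child on the right has arcs from its own $W_i/D$ outputs. The wiring sends the inputs of child $v$ to the outputs of child $\pi(v)$. Its nodes are non-rigid. All these arcs, including those inside the wiring, have capacity $D^{-i}/W_i$. Different locks are sampled independently.

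The network has value $D^{-i}$. Its total capacity is at most
$$\ell\cdot t_i\cdot\frac{\Lambda W_i}{4\ell}\cdot\frac{D^{-i}}{W_i}+2\ell D^{-i}\le\frac14+\frac12,$$
so Lemma 6 applies. The permutations divide the children into $D$ *groups*, each with one child per rank. Every traversal of the lock traverses all the children of one group.

The instance is an open link of $D$ parallel locks of generation 1, with its terminals deleted. Generation $i$ has at most $(\ell D)^i$ locks, each with $O(\Lambda W_i)$ vertices of its own. So the instance has $O(\Lambda^3D^{2R})$ vertices. Every table has at least $t_iW_i/2=D^{2R}$ cells.

A *route* names a lock of generation 1 and, recursively, one child of each rank in every lock it names. It is *correct* if the children named in each such lock form a group. A perfect matching of the instance determines a correct route.

**Lemma 10.** *Suppose an algorithm is given all wirings of depth 0 and queries at most $D^{2R+1}/4$ table bits in $r$ rounds. Then it outputs a correct route with probability $o(1)$.*

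*Proof.* We may assume that the algorithm is deterministic. A lock *opens* in the first round after which more than $D^{2R}/2$ bits of its own tables have been queried. Tables of its descendants do not count. At most $D/2$ locks ever open.

Fix a lock $P$, and fix the random choices of all other locks. Stop the algorithm when it has chosen the queries that open $P$, before it receives any answers in that round. The *view* is everything it has seen by then, or by the end if $P$ never opens. We claim that the pair consisting of the view and the permutations of $P$ is within total variation distance $rn2^{-\ell}$ of an independent pair.

Define *experiment $q$* by replacing all tables of $P$ of depth greater than $q$ with independent uniform bits. A wiring of depth $q'<R$ realizes a permutation determined by an address of depth $q'+1$. So in experiment $q\le r$, the addresses of depth at least $q+2$ and the permutations of $P$ are independent of everything the algorithm can see.

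Let $E_q$ be the event that the queries answered in the first $q$ rounds of the stopped run include all the shares of some control bit of $P$ of depth greater than $q$. Let $\epsilon_q$ be its probability in the true distribution, so $\epsilon_0=0$.

Given the addresses and permutations, table bits are independent and uniform as long as no complete set of shares is read. So the true distribution and experiment $q$ can be coupled to have the same addresses, the same permutations, and the same view for $q$ rounds, unless $E_q$ occurs.

The queries of the first $q$ rounds are determined by the view after $q-1$ rounds. At a cost of $\epsilon_{q-1}$, we may therefore compute the probability of $E_q$ in experiment $q-1$. There the addresses of depth greater than $q$ are independent of the queries.

The stopped run reads at most half of each table of $P$. The $\ell$ shares of a control bit lie in independent uniform cells of $\ell$ different tables. So all of them are read with probability at most $2^{-\ell}$. There are at most $n$ control bits, which gives $\epsilon_q\le\epsilon_{q-1}+n2^{-\ell}$. Taking $q=r$ proves the claim.

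Now consider two bad events for $P$.

- *$P$ opens, and all children in one of its groups open in the same round or earlier.* The set of children that have opened by that round is determined by the view, and it has size at most $D/2$. With independent permutations, it contains a group with probability at most $D\,2^{1-\ell}$.
- *$P$ never opens, but the output names a group of $P$.* In this case the output is determined by the view. With independent permutations, the event has probability at most $D^{1-\ell}$.

There are at most $n$ locks, and $2^{-\ell}\le n^{-4}$. By the claim and a union bound, with probability $1-o(1)$ no lock has a bad event.

Suppose no bad event occurs and the route is correct. Then every lock on the route opens. Each such lock of generation less than $R$ has a child on the route that opens strictly later. This requires $R=r+1$ rounds, a contradiction. ∎

**Theorem 11.** *Suppose a $p$-pass algorithm, given any fractional perfect matching, outputs a perfect matching in its support with probability at least $2/3$. Then it uses at least*
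$$n^{1+1/(4p+2)}\cdot2^{-O(p\sqrt{\log n})}$$
*bits. In particular, space $n\log^{O(1)}n$ requires $\Omega(\log^{1/4}n)$ passes.*

*Proof.* Take the largest power of two $D$ for which the bound $O(\Lambda^3D^{2R})$ on the number of vertices is at most $n$. If there is no such $D\ge\Lambda$, then $n^{1/(2R)}=2^{O(p\sqrt{\log n})}$, and the claim follows from $s\ge n$. Otherwise, build the instance above. It has $T$ table bits, where $D^{2R+1}\le T\le n^2$.

Make the wirings of depth 0 public. Alice streams the edges that depend on her strings, and Bob streams the rest. They simulate the algorithm by exchanging its memory, and Bob announces the final state. This is a protocol with $r=2p$ messages and $rs$ bits. Its transcript and public coins determine a correct route with probability at least $2/3$.

If $rs>2\beta T$, then already $rs\ge D^{2R+1}$. Otherwise, the lifting theorem gives an algorithm with $r$ rounds and $O(rs)$ queries that finds a correct route with probability $2/3-o(1)$. Lemma 10 then forces $rs=\Omega(D^{2R+1})$. Finally, the choice of $D$ gives
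$$D^{2R+1}\ge n^{1+1/(2R)}\cdot2^{-O(p\sqrt{\log n})},$$
and $2R=4p+2$. ∎

## 6 Discussion

For rounding, these results give one concrete answer to the question in [Vaz20]. In a bipartite graph, a portion of a fractional perfect matching affects the rest only through its weighted degrees, so a forest can replace it. In a non-bipartite graph, edges that arrive later can enclose that portion in a lock. Its fine structure then matters, and no summary of near-linear size is enough.

Three questions remain. First, Theorem 11 has no matching upper bound, and we do not know whether $p$ passes allow space $n^{1+O(1/p)}$. Second, our algorithm is randomized, and we do not know whether $\tilde O(n^{3/2})$ bits suffice deterministically. Third, our hard instances use unequal weights. It would be interesting to know whether a separation persists for the uniform weighting of a simple regular graph satisfying the odd set constraints.
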